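# Depth-Uniform Convergence of Manifold Filter-Combine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson et al. proved that a normalized, bandlimited manifold filter-combine network with $L$ layers, implemented on a graph built from $n$ samples of a $d$-dimensional manifold, has error $\mathcal O(L(\log n/n)^{1/(d+4)})$. We show that depth can destroy convergence only through the error in the eigenvalues. Up to constants and a vanishing term that does not depend on $L$, the worst error of a deep nonlinear network equals the worst error made by repeating one linear filter. For heat kernels, diffusion wavelets and ideal filters, this removes the factor $L$ from the bound on $\epsilon$-graphs, and gives a depth-independent bound with half the exponent on $k$-NN graphs. We also drop the bandlimiting assumption and obtain a necessary and sufficient condition for convergence at any prescribed sequence of depths.

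## 1 Introduction

Geometric deep learning builds neural networks for data that live on graphs and manifolds (Bronstein et al., 2017). On a manifold, convolution can be defined through the spectrum of a Laplacian. In practice the manifold is seen only through a point cloud, so the network is run with a graph Laplacian instead. One then needs to know whether the two networks have nearly the same output.

Quantitative answers were given by Levie et al. (2021), Chew et al. (2023) and Wang et al. (2024). Johnson et al. (2023) introduced manifold filter-combine networks (MFCNs), a class containing manifold versions of GCNs, ChebNets and scattering transforms. Their main result, Theorem 3 of that paper, assumes Lipschitz filters and bandlimiting. For $L$ layers with normalized weights it bounds the error by
$$\mathcal O(L\delta_n),\qquad \delta_n=\left(\frac{\log n}{n}\right)^{1/(d+4)}. \tag{1}$$

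The estimates for a single layer have since improved. García Trillos et al. (2025) bound the eigenpair error of $\epsilon$-graphs by $\mathcal O(\delta_n^2\log n)$. Chaubet and Divol (2025) find the minimax rates for eigenpairs on a known manifold, and Cheng and Wu (2026) approximate the heat semigroup without spectral truncation. Inserting such estimates into the proof of (1) leaves the factor $L$ in place, because that proof adds up the errors of the layers. The factor disappears if every layer is a uniform strict contraction modulo constants, but then the features become constant (Oono and Suzuki, 2020).

Here we determine when depth matters, with no contraction assumption. We keep the graphs and the algorithm of Johnson et al., and we construct a distance between graph signals and manifold signals that normalized layers almost never increase. Over the whole network it grows by a factor of at most $\sqrt e$.

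### 1.1 Contributions

1. Theorem 1 is a deterministic comparison between a graph network and a manifold network. Its constant does not depend on the depth.
2. Theorem 3 bounds the error of all normalized bandlimited networks simultaneously by $\min\{L\beta_n,\sqrt{\beta_n}\}+\Xi_n$. Here $\beta_n=\delta_n^2$ for $\epsilon$-graphs and $\beta_n=\delta_n$ for $k$-NN graphs. The term $\Xi_n$ is an explicit function of the filters and eigenvalues, and it is also a lower bound for the worst-case error.
3. Corollary 1 recovers (1) and improves it to $\mathcal O(L\delta_n^2)$ on $\epsilon$-graphs. For the standard filter banks it gives $\mathcal O(\delta_n)$ on $\epsilon$-graphs and $\mathcal O(\sqrt{\delta_n})$ on $k$-NN graphs, at every depth.
4. Theorem 4 removes bandlimiting. For any finite bank of non-amplifying filters, it characterizes the depths at which convergence holds. For the standard banks it gives a polynomial rate that is uniform in depth.

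### 1.2 Notation

As in Calder and García Trillos (2022), $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected, orientable manifold without boundary, of dimension $d\ge2$. The points $X=\{x_1,\dots,x_n\}$ are drawn independently from a measure $\mu$ with a positive density $\rho\in C^{2,\nu}(\mathcal M)$. Their empirical measure is $\mu_n$.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|f\|_\circ=\|f-\int f\,d\mu\|$. Graph signals are functions on $X$, with the inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$ of $L^2(\mu_n)$. Restriction to $X$ is denoted by $P_n$ and is often left implicit. Johnson et al. put a factor $n^{-1/2}$ in $P_n$ and use the Euclidean norm, which measures the same error. Our activations act on unscaled point values, as in their proofs.

Constants $c,C$ may change from line to line. They may depend on $\mathcal M$, $\rho$, the graph construction and the bandwidth $\kappa$ when there is one. They never depend on $n$ or on the network. We always take $n$ sufficiently large.

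### 1.3 Organization

Section 2 recalls the graphs and the networks. Section 3 introduces spectral couplings, and Section 4 states the convergence results. Section 5 concludes. The proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Graph and Manifold Laplacians

Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing and Lipschitz, with $\eta(1/2)>0=\eta(1)$. Put $c_\eta=\int_{\mathbb R^d}z_1^2\,\eta(|z|)\,dz$, and fix a sufficiently large constant $a_0$. The graph Laplacian is
$$\mathbf L_n\mathbf v(x)=\int W(x,y)\big(\mathbf v(x)-\mathbf v(y)\big)\,d\mu_n(y),$$
with one of the following two choices of $W$.

**$\epsilon$-graphs.** With $\epsilon=a_0\delta_n$, set
$$W(x,y)=\frac{\eta(|x-y|/\epsilon)}{c_\eta\epsilon^{d+2}},\qquad \mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla f),\qquad \beta_n=\delta_n^2 .$$

**$k$-NN graphs.** Let $k=\lceil a_0n\delta_n^d\rceil$. Let $r_k(x,y)$ be the larger of the distances from $x$ and from $y$ to their $k$-th nearest neighbors, and let $c_d$ be the volume of the unit ball of $\mathbb R^d$. Set
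$$W(x,y)=\frac1{c_\eta}\Big(\frac{nc_d}{k}\Big)^{1+2/d}\eta\Big(\frac{|x-y|}{r_k(x,y)}\Big),\qquad \mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^{1-2/d}\nabla f),\qquad \beta_n=\delta_n .$$

Let $(\lambda_i,\phi_i)$ and $(\lambda_i^n,\phi_i^n)$ be orthonormal eigenpairs of $\mathcal L$ and $\mathbf L_n$, in increasing order, with $\phi_1=1$ and $\phi_1^n=1$. Elliptic regularity and Weyl's law give, for $\Lambda\ge1$,
$$\|\phi_i\|_{C^3}\le C(1+\lambda_i)^p,\qquad \#\{i:\lambda_i\le\Lambda\}\le C\Lambda^{d/2}. \tag{2}$$
The exponent $p$ depends only on $d$. We allow it to increase from line to line.

### 2.2 Manifold Filter-Combine Networks

A *filter* is a Borel function $w:[0,\infty)\to[-1,1]$. It acts by $w(\mathcal L)f=\sum_iw(\lambda_i)\langle f,\phi_i\rangle\phi_i$. An MFCN starts from a finite list of inputs $F=(f_k)_k=(f_k^{(0)})_k$. Layer $\ell$ filters, combines features, combines filters and applies an activation:
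$$f^{(\ell+1)}_{(j,k)}=\sigma^{(\ell)}\Big(\sum_{j'}\alpha^{(\ell,k)}_{j,j'}\sum_{k'}\theta^{(\ell,j')}_{k',k}\,w^{(\ell)}_{j',k'}(\mathcal L)f^{(\ell)}_{k'}\Big).$$
The pairs $(j,k)$ are then relabeled by a single index. Each activation is non-expansive, that is, $1$-Lipschitz. For a network with $L$ layers put
$$\mathcal A=\prod_{\ell=0}^{L-1}A_1^{(\ell)}A_2^{(\ell)},\qquad A_1^{(\ell)}=\max_{j,k}\sum_{k'}|\theta^{(\ell,j)}_{k',k}|,\qquad A_2^{(\ell)}=\max_{j,k}\sum_{j'}|\alpha^{(\ell,k)}_{j,j'}| .$$
The network is *normalized* if $A_1^{(\ell)}A_2^{(\ell)}\le1$ for all $\ell$. Neither filters nor activations increase the seminorms $\|f\|_\circ$ and $\|\mathcal L^{1/2}f\|$. The maximum of either seminorm over the channels therefore grows by at most $A_1^{(\ell)}A_2^{(\ell)}$ in layer $\ell$.

### 2.3 Implementation on Point Clouds

The graph network starts from $\mathbf x_k^{(0)}=P_nf_k$ and uses $w(\mathbf L_n)$ in place of $w(\mathcal L)$. Its features are denoted by $\mathbf x_k^{(\ell)}$.

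We call a network *$\kappa$-bandlimited* if the spectral sums defining $w(\mathcal L)$ and $w(\mathbf L_n)$ are both restricted to $i\le\kappa$. On the graph this is the implementation of Johnson et al. On the manifold it changes nothing when each filter, or the signal entering it, is $\kappa$-bandlimited. Increasing $\kappa$ if needed, we assume $\lambda_\kappa<\lambda_{\kappa+1}$.

## 3 Spectral Couplings

Suppose a filter multiplies a mode by $a$ on the manifold and by $b$ on the graph. The following quantity measures what this costs over $L$ layers.

**Definition 1 (Mismatch).** For $a,b\in[-1,1]$, let
$$\xi_L(a,b)=\frac{|a-b|}{1-ab+1/L}.$$

As $L\to\infty$, this increases to the pseudo-hyperbolic distance on $(-1,1)$.

**Lemma 1.**

(i) We have $\xi_L(a,b)\le4\max_{1\le\ell\le L}|a^\ell-b^\ell|$.

(ii) If a filter $w$ is locally Lipschitz on an interval and satisfies $|w'|\le B(1-w^2+1/L)$ there, then $\xi_L(w(\lambda),w(\lambda'))\le B|\lambda-\lambda'|$ on that interval.

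Activations behave well under comparisons of point values, whereas filters behave well under comparisons of Fourier coefficients. The next definition gives a comparison of both kinds. We assume that the graph is connected.

**Definition 2 (Spectral coupling).** Partition $[0,\infty)$ into finitely many Borel sets, called *cells*, one of which is $\{0\}$. A *spectral coupling* is a bounded measurable function $\pi:X\times\mathcal M\to[0,\infty)$ with two properties:

1. It integrates to one in each variable, against $\mu_n$ and $\mu$ respectively.
2. The operator $Kf(x)=\int\pi(x,y)f(y)\,d\mu(y)$ satisfies $K1_I(\mathcal L)=1_I(\mathbf L_n)K$ for every cell $I$.

A cell $I\ne\{0\}$ is *active* if $K1_I(\mathcal L)\ne0$.

**Theorem 1.** Let $\pi$ be a spectral coupling, and consider an MFCN with $L$ layers. Suppose that $\xi_L(w(\lambda),w(\lambda'))\le\xi$ whenever $w$ is a filter of the network and $\lambda,\lambda'$ are eigenvalues of $\mathcal L,\mathbf L_n$ in the same active cell. Put $\tau=\min\{1,2\xi^2\}$ and
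$$N(\mathbf x,f)^2=\iint\big((1-\tau)\pi(x,y)+\tau\big)\,|\mathbf x(x)-f(y)|^2\,d\mu_n(x)\,d\mu(y).$$
Then, for arbitrary inputs to the two networks,
$$\max_kN(\mathbf x_k^{(L)},f_k^{(L)})\le\sqrt e\,\mathcal A\,\max_kN(\mathbf x_k^{(0)},f_k^{(0)}).$$

Lemma 1 and Theorem 1 are proved in Appendix A. Since $N$ is a seminorm on pairs and $N(\mathbf x,0)=\|\mathbf x\|_n$, it is related to the usual error by
$$\big|\,N(\mathbf x,f)-\|\mathbf x-P_nf\|_n\big|\le N(P_nf,f). \tag{3}$$

**Remark 1.** The double integral is modeled on the doubling of variables that Kružkov (1970) and Kuznetsov (1976) used for conservation laws. For a single mode, our estimate of the filter step is the two-point positivity condition of Pick (1915). We will make an intertwining kernel nonnegative by adding a constant, a device known for finite Markov chains (Miclo, 2018).

## 4 Convergence Analysis

There are three sources of discretization error: the eigenvalues, the eigenvectors, and the replacement of integrals by sample averages. We will absorb the last two into a spectral coupling, so that they are paid for once and not in every layer. We start from the following known result.

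**Theorem 2 (Calder and García Trillos, 2022; Theorems 2.4, 2.5, 3.3 and 3.6 of the arXiv version).** Both graph constructions have the following properties.

(i) For fixed $\kappa$, with probability $1-\mathcal O(n^{-9})$, we have $\max_{i\le\kappa}|\lambda_i^n-\lambda_i|\le C\delta_n$.

(ii) For each $\phi\in C^3(\mathcal M)$, with probability at least $1-Cn^{-10}$, we have $\|\mathbf L_nP_n\phi-P_n\mathcal L\phi\|_\infty\le C\delta_n\|\phi\|_{C^3}$.

Nonnegativity of a coupling is a pointwise condition, so we need eigenvector estimates in the maximum norm. For $\epsilon$-graphs, Calder et al. (2022) obtained the rate $\delta_n$ in this norm. García Trillos et al. (2025) obtained $\delta_n^2\log n$ in the discrete $L^2$ and $H^1$ norms by estimating the residual in a weak norm. We follow the latter idea to get $\delta_n^2$ in the maximum norm. The proof is in Appendix B.

**Lemma 2.** (i) There is an event $\Omega_n$ of probability $1-\mathcal O(n^{-9})$ on which the graph is connected and the following holds. Let $1\le\Lambda\le1/\delta_n$, $0<\gamma\le1$ and $\lambda_i\le\Lambda$. Let $I\subset[0,2\Lambda]$ contain every eigenvalue of $\mathbf L_n$ within distance $\gamma$ of $\lambda_i$. Then, for all $\mathbf v$,
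$$\|1_I(\mathbf L_n)\mathbf v\|_\infty\le C\Lambda^p\|\mathbf v\|_n,\qquad \|P_n\phi_i-1_I(\mathbf L_n)P_n\phi_i\|_\infty\le C\Lambda^p\beta_n/\gamma .$$

(ii) Fix $\kappa$. With probability $1-\mathcal O(n^{-9})$, for each $i\le\kappa$ there is an eigenfunction $\psi_i$ of $\mathcal L$, with eigenvalue $\lambda_i$, such that
$$|\lambda_i^n-\lambda_i|+\|\phi_i^n-P_n\psi_i\|_\infty\le C\beta_n,\qquad\|\psi_i\|\le2,\qquad\langle\psi_i,\phi_i^n\rangle_n=1 .$$

For a family $\mathcal W$ of filters, define
$$\Xi_n(\mathcal W,L)=\sup_{w\in\mathcal W}\ \max_{i\le\kappa}\ \xi_L\big(w(\lambda_i),w(\lambda_i^n)\big).$$
Our main result shows that this quantity governs the effect of depth.

**Theorem 3.** Fix $\kappa$ and continuous inputs $F$. For $n$ sufficiently large, depending on $\kappa$ and $F$, the following hold with probability $1-\mathcal O(n^{-9})$, simultaneously for all $L$ and all $\mathcal W$.

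(i) Every $\kappa$-bandlimited MFCN with at most $L$ layers and filters in $\mathcal W$ has outputs satisfying
$$\max_k\|\mathbf x_k^{\rm out}-P_nf_k^{\rm out}\|_n\le C\mathcal A\Big(\min\{L\beta_n,\sqrt{\beta_n}\}+\Xi_n(\mathcal W,L)\Big)\max_k\|f_k\| .$$

(ii) For $F=(\phi_1,\dots,\phi_\kappa)$, the supremum of the left side over all such networks that are normalized is at least $\Xi_n(\mathcal W,L)/(8\sqrt\kappa)$.

No regularity of the filters is assumed. The event does not depend on the network, so the weights, filters, activations and depth may all be chosen from the data. Regularity enters only when we estimate $\Xi_n$.

**Corollary 1.** In Theorem 3, the term $\Xi_n(\mathcal W,L)$ is at most

(i) $CB\beta_n$, if all filters are Lipschitz with $|w'|\le B(1-w^2)$ on a fixed neighborhood of $\{\lambda_2,\dots,\lambda_\kappa\}$;

(ii) $C\sqrt{BL}\,\beta_n$, if all filters are $C^2$ with $|w'|,|w''|\le B$;

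(iii) $CBL\beta_n$, if all filters are $B$-Lipschitz.

Theorem 3 and Corollary 1 are proved in Appendix C. Case (iii) is the setting of (1), and gives error $\mathcal O(L\beta_n)$ for normalized networks. Case (i) gives $\mathcal O(\sqrt{\beta_n})$ at every depth. On $\epsilon$-graphs this is (1) without the factor $L$.

**Remark 2.** Case (i) includes the following filters.

- Heat kernels $e^{-t\lambda}$, uniformly over $t\ge0$. For $t>0$ we have $|w'|/(1-w^2)=t/(2\sinh t\lambda)\le1/(2\lambda)$.
- Wavelets $e^{-t\lambda}-e^{-2t\lambda}$, uniformly over $t\ge0$. Here $0\le w\le1/4$ and $|w'|\le1/\lambda$.
- High-pass filters $1-e^{-t\lambda}$, with $B=t$.
- The identity, and ideal band-pass filters whose fixed endpoints avoid the spectrum, with $B=0$.
- Every filter $\tanh\circ\,g$ with $g$ a $B$-Lipschitz function. This is a convenient form for learned filters.

Several of these are not strict contractions, so the features need not decay with depth.

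We now turn to networks without spectral truncation. In the next theorem the networks are chosen independently of the sample.

**Theorem 4.** (i) Let $\mathcal W$ be any finite family of filters and $(L_n)$ any sequence of positive integers. The following are equivalent.

- (a) For every input $F$ in $L^2(\mu)$, every sequence of normalized MFCNs with at most $L_n$ layers and filters in $\mathcal W$, and every choice of output channels, $\|\mathbf x^{\rm out}-P_nf^{\rm out}\|_n\to0$ in probability.
- (b) For every $w\in\mathcal W$ and every $i$, we have $w(\lambda_i^n)\to w(\lambda_i)$ in probability. If $|w(\lambda_i)|=1$, then also $L_n|w(\lambda_i^n)-w(\lambda_i)|\to0$ in probability.

(ii) Consider an MFCN with $L$ layers and inputs in $H^1(\mathcal M)$. Suppose that its filters are locally Lipschitz on $[\lambda_2/2,\infty)$ and satisfy $|w'|\le B(1-w^2+1/L)$ there. Then, for some $\omega>0$ depending only on $d$, and for every $k$,
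$$\mathbb E\Big[1_{\Omega_n}\|\mathbf x_k^{(L)}-P_nf_k^{(L)}\|_n^2\Big]^{1/2}\le C\mathcal A\,\big(\delta_n^{\omega}+B\delta_n^{1/3}\big)\Big(\sum_j\|f_j\|_{H^1}^2\Big)^{1/2}.$$

The proof is in Appendix D.

**Remark 3.** Suppose that each filter is continuous at every positive eigenvalue, and locally constant at those where $|w|=1$. Then (b) holds for every sequence $L_n$, so convergence is uniform in depth. Suppose instead that some continuous filter has $1-|w(\lambda)|\asymp|\lambda-\lambda_i|^m$ near $\lambda_i$. Its condition in (b) is then exactly $L_n|\lambda_i^n-\lambda_i|^m\to0$. Part (ii) covers untruncated heat kernels, wavelets and identity filters, with $B$ independent of $L$.

## 5 Conclusions

Errors in eigenvectors and in sample averages cannot build up to a nonvanishing error in a normalized MFCN, however deep it is. Eigenvalue errors can, and $\Xi_n$ measures their effect up to constants. We do not know whether the additive term $\sqrt{\beta_n}$ is optimal, and we have not tried to optimize $\omega$. Theorem 1 uses no geometry, so it also applies to other discretizations that admit a spectral coupling.

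## Appendix A: The Proofs of Lemma 1 and Theorem 1

Put $R=1+1/L$. Every filter can be written as $w=\sqrt R\tanh g$ with $g$ bounded. The subtraction formula for $\tanh$ gives
$$\tanh|g(\lambda)-g(\lambda')|=\sqrt R\,\xi_L(w(\lambda),w(\lambda')). \tag{4}$$

*Proof of Lemma 1.* (i) If $ab\le0$, take $\ell=1$. Otherwise we may assume $0<b\le a$. Let $u=1-ab+1/L$ and $\ell=\lceil1/(2u)\rceil$, so that $\ell\le L$. By Bernoulli's inequality,
$$b^{\ell-1}\ge(ab)^{\ell-1}\ge1-(\ell-1)(1-ab)\ge1/2 .$$
Hence $a^\ell-b^\ell\ge\ell b^{\ell-1}(a-b)\ge(a-b)/(4u)$.

(ii) We have $|g'|=\sqrt R\,|w'|/(R-w^2)\le\sqrt R\,B$. Now use (4) and $\tanh t\le t$. ∎

*Proof of Theorem 1.* The weight in the definition of $N$ is nonnegative. Hence $N(\sigma\circ\mathbf x,\sigma\circ f)\le N(\mathbf x,f)$ for every activation $\sigma$. By the triangle inequality, the two combination steps of layer $\ell$ multiply the maximum of $N$ over the channels by at most $A_1^{(\ell)}A_2^{(\ell)}$. Since $R^L\le e$, it remains to show that each filter satisfies
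$$N\big(w(\mathbf L_n)\mathbf x,w(\mathcal L)f\big)^2\le R\,N(\mathbf x,f)^2. \tag{5}$$

Let $Jf$ be the constant graph signal $\int f\,d\mu$, and let $T=(1-\tau)K+\tau J$. The marginal conditions give $\|K\|\le1$ and
$$N(\mathbf x,f)^2=\|\mathbf x\|_n^2+\|f\|^2-2\langle\mathbf x,Tf\rangle_n. \tag{6}$$
We have $T1_I(\mathcal L)=1_I(\mathbf L_n)T$ for each cell, so (6) splits into a sum over cells. We may therefore assume that $\mathbf x$ and $f$ lie in the spectral subspaces of one cell $I$.

If $I=\{0\}$, both signals are multiplied by $w(0)$, and (5) holds. If $I\neq\{0\}$ is not active, the cross term in (6) vanishes, and (5) follows from $|w|\le1$.

Let $I$ be active, and restrict all operators to its spectral subspaces. There $J=0$, so $\|T\|\le1-\tau$. Put $H_n=g(\mathbf L_n)$ and $H=g(\mathcal L)$, and let
$$\mathbf x'=\sqrt R\,(\cosh H_n)^{-1}\mathbf x,\qquad f'=\sqrt R\,(\cosh H)^{-1}f .$$
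By (6), the right side of (5) minus the left side equals
$$\|\mathbf x'\|_n^2+\|f'\|^2-2\langle\mathbf x',T'f'\rangle_n,\qquad T'=(\cosh H_n)\,T\cosh H-(\sinh H_n)\,T\sinh H .$$
It suffices to show $\|T'\|\le1$. This is clear if $\tau=1$, so let $\tau<1$.

Let $\Delta$ be the supremum of $|g(\lambda)-g(\lambda')|$ over eigenvalues $\lambda$ of $\mathcal L$ and $\lambda'$ of $\mathbf L_n$ in $I$. By (4), $\tanh^2\Delta\le R\xi^2\le\tau$. If $z$ is the midpoint of the convex hull of the spectrum of $H$, then $\|H_n-z\|+\|H-z\|=\Delta$. So the map $\operatorname{ad}:Z\mapsto H_nZ-ZH$ has norm at most $\Delta$ with respect to the operator norm. Finally,
$$T'=\tfrac12\big(e^{H_n}Te^{-H}+e^{-H_n}Te^{H}\big)=\sum_{m\ge0}\frac{\operatorname{ad}^{2m}(T)}{(2m)!},$$
and therefore $\|T'\|\le(1-\tau)\cosh\Delta\le(1-\tau)^{1/2}\le1$. ∎

The proof of (5) did not use the nonnegativity of $\pi$. It applies to the form (6) for any contraction $K$ that intertwines the cell projections. We use this in Appendix C.

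## Appendix B: The Proof of Lemma 2

In the remaining appendices we write $\delta=\delta_n$ and $\beta=\beta_n$. Note that $\log n/n=\delta^{d+4}$. If $|g|\le M$ and $g$ is supported in a ball of radius $\mathcal O(\delta)$, Bernstein's inequality gives
$$\Big|\int g\,d(\mu_n-\mu)\Big|\le CM\delta^{d+2}. \tag{7}$$
By enlarging $C$, the failure probability can be made smaller than any fixed power of $1/n$. The same holds if $g$ depends on one sample point, by conditioning on that point.

We apply (7) to polynomially many functions. Let $\Omega_n$ be the event that all these bounds hold, that Theorem 2(ii) holds for $\phi_1,\dots,\phi_n$, and that $\lambda_2^n>0$. By (2), $\lambda_i\le1/\delta$ implies $i\le n$.

**Step 1: interpolation and a Nash inequality.** There is $c_0>0$ such that $W(x,y)\ge c\delta^{-d-2}$ for sample points with $|x-y|\le c_0\delta$. This is immediate for $\epsilon$-graphs. For $k$-NN graphs and small $c_0$, (7) shows that the ball of radius $2c_0\delta$ about any sample point contains fewer than $k$ samples. Thus $r_k\ge2c_0\delta$, and the claim follows.

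For $q=1,2$ define
$$\mathcal D_q(\mathbf v)=\delta^{-d-q}\iint_{|x-y|\le c_0\delta}|\mathbf v(x)-\mathbf v(y)|^q\,d\mu_n\,d\mu_n,\qquad \mathcal E(\mathbf v)=\langle(1+\mathbf L_n)\mathbf v,\mathbf v\rangle_n .$$
Then $\mathcal D_2\le C\mathcal E$. We write $\|\mathbf v\|_1$ for the norm of $L^1(\mu_n)$.

Cover $\mathcal M$ by geodesic balls $B_j$ of radius $c_0\delta/4$, centered at a maximal $c_0\delta/8$-separated set. They have bounded overlap and carry a smooth partition of unity $\chi_j$ with $|\nabla\chi_j|\le C/\delta$. By (7), $\mu_n(B_j)\asymp\delta^d$.

Given $\mathbf v$, let $v_j$ be its $\mu_n$-average over $B_j$, and let $v=\sum_jv_j\chi_j$. Write $j\sim l$ if $B_j$ and $B_l$ are within distance $a_0\delta$. Then
$$\delta^{-q}\sum_j\int_{B_j}|\mathbf v-v_j|^q\,d\mu_n+\delta^{d-q}\sum_{j\sim l}|v_j-v_l|^q+\int|\nabla v|^q\,d\mu\le C\mathcal D_q(\mathbf v). \tag{8}$$
Indeed, Jensen's inequality bounds the first sum, and the terms of the second sum for which $B_j$ meets $B_l$. Any other pair $j\sim l$ is joined by a chain of boundedly many intersecting balls. For the last term, use $\nabla v=\sum_l(v_l-v_j)\nabla\chi_l$ on $B_j$.

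We also have $\int|v|\,d\mu\le C\delta^d\sum_j|v_j|\le C\|\mathbf v\|_1$. Since $|v-v_j|\le\sum_{l\sim j}|v_l-v_j|$ on $B_j$, (8) gives
$$\|\mathbf v\|_n^2\le C\|v\|^2+C\delta^2\mathcal D_2(\mathbf v).$$
The Nash inequality on $\mathcal M$ states that $\|v\|^2\le Cr^2\|\nabla v\|^2+Cr^{-d}(\int|v|\,d\mu)^2$ for $0<r\le1$. With $d'=d+5$ we obtain
$$\|\mathbf v\|_n^2\le Cr^2\mathcal E(\mathbf v)+Cr^{-d'}\|\mathbf v\|_1^2 \tag{9}$$
for $\delta\le r\le1$. Inequality (9) is trivial for $r>1$. For $r<\delta$ it follows from $\|\mathbf v\|_n^2\le n\|\mathbf v\|_1^2$ and $n\le\delta^{-d'}$. So it holds for all $r>0$.

The semigroup $e^{-t\mathbf L_n}$ is symmetric and Markov. By Nash's argument (Carlen et al., 1987, Theorem 2.1), (9) therefore implies
$$\|e^{-t\mathbf L_n}\mathbf v\|_\infty\le Ct^{-d'/4}\|\mathbf v\|_n\qquad(0<t\le1).$$
Applying this with $t=1/\Lambda$ to $e^{t\mathbf L_n}1_I(\mathbf L_n)\mathbf v$ proves the first bound in (i). The identity $\mathbf v=e^{-t\mathbf L_n}\mathbf v+\int_0^te^{-s\mathbf L_n}\mathbf L_n\mathbf v\,ds$ also gives
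$$\|\mathbf v\|_\infty\le Ct^{-d'/4}\|\mathbf v\|_n+t\|\mathbf L_n\mathbf v\|_\infty. \tag{10}$$

**Step 2: weak consistency on $\epsilon$-graphs.** Let $\phi$ be one of $\phi_1,\dots,\phi_n$, rescaled so that $\|\phi\|_{C^3}=1$. Put $\mathbf r=\mathbf L_n\phi-\mathcal L\phi$ on $X$. We claim that, for all $\mathbf v$,
$$|\langle\mathbf r,\mathbf v\rangle_n|\le C\delta^2\big(\mathcal D_1(\mathbf v)+\|\mathbf v\|_1\big). \tag{11}$$
By Theorem 2(ii) and (8), $|\langle\mathbf r,\mathbf v-v\rangle_n|\le C\delta^2\mathcal D_1(\mathbf v)$. It remains to test $\mathbf r$ against $v$.

Since $v(x)-v(y)=\sum_{j,l}(v_j-v_l)\chi_j(x)\chi_l(y)$, we have
$$\langle\mathbf L_n\phi,v\rangle_n=\sum_{j\sim l}(v_j-v_l)\iint\Phi_{jl}\,d\mu_n\,d\mu_n,$$
where
$$\Phi_{jl}(x,y)=\tfrac12W(x,y)\big(\phi(x)-\phi(y)\big)\chi_j(x)\chi_l(y).$$
Here $|\Phi_{jl}|\le C\delta^{-d-1}$. For each sample point $x\in B_j$, replacing $d\mu_n(y)$ by $d\mu(y)$ changes the inner integral by at most $C\delta$, by (7). The resulting function of $x$ is bounded by $C/\delta$ and supported in $B_j$, so (7) applies again. Each double integral thus changes by at most $C\delta^{d+1}$ when both measures are replaced by $\mu$. By (8),
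$$\langle\mathbf L_n\phi,v\rangle_n=\frac12\iint W(x,y)\big(\phi(y)-\phi(x)\big)\big(v(y)-v(x)\big)\,d\mu\,d\mu+\mathcal O\big(\delta^2\mathcal D_1(\mathbf v)\big). \tag{12}$$

Write $y=\exp_x\zeta$, and express $v(y)-v(x)$ as an integral along this geodesic. As in Burago et al. (2014), we use that the geodesic flow preserves volume on $T\mathcal M$. The main term of (12) becomes $\int\nabla v(z)\cdot Y(z)\,dz$, where
$$Y(z)=\frac12\int_0^1\!\!\int_{T_z\mathcal M}W(x,y)\,\mathrm{Jac}\,\big(\phi(y)-\phi(x)\big)\rho(x)\rho(y)\,\zeta\,d\zeta\,dt .$$
Now $x=\exp_z(-t\zeta)$ and $y=\exp_z((1-t)\zeta)$, the inner integral is over $|\zeta|\le2\epsilon$, and $\mathrm{Jac}=1+\mathcal O(|\zeta|^2)$ is the Jacobian of the exponential map.

Since $|x-y|=|\zeta|+\mathcal O(|\zeta|^3)$ and $\eta$ is Lipschitz,
$$W(x,y)\,\mathrm{Jac}=c_\eta^{-1}\epsilon^{-d-2}\big(\eta(|\zeta|/\epsilon)+\mathcal O(\epsilon^2)\big).$$
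By Taylor's theorem, $(\phi(y)-\phi(x))\rho(x)\rho(y)$ equals $\rho(z)^2\nabla\phi(z)\cdot\zeta$, plus a quadratic form in $\zeta$, plus $\mathcal O(|\zeta|^3)$. The quadratic form integrates to zero against the odd function $\eta(|\zeta|/\epsilon)\zeta$. Hence $Y=\frac12\rho^2\nabla\phi+\mathcal O(\epsilon^2)$. Integrating by parts and using (8), we get
$$\langle\mathbf L_n\phi,v\rangle_n=\int v\,\mathcal L\phi\,d\mu+\mathcal O\big(\delta^2\mathcal D_1(\mathbf v)\big).$$
Finally, (7) applied to each $\chi_j\mathcal L\phi$ gives
$$\Big|\int v\,\mathcal L\phi\,d(\mu_n-\mu)\Big|\le C\delta^{d+2}\sum_j|v_j|\le C\delta^2\|\mathbf v\|_1 .$$
This proves (11).

**Step 3: a resolvent estimate.** With $\phi$ and $\mathbf r$ as above, put $\mathbf z=(1+\mathbf L_n)^{-1}\mathbf r$. We claim that $\|\mathbf z\|_\infty\le C\beta$ for both graphs. For $k$-NN graphs this follows from Theorem 2(ii) and the maximum principle.

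For $\epsilon$-graphs we use the truncation method of Stampacchia (1965). For $t\ge0$ let $\mathbf v=(\mathbf z-t)_+$ and $m(t)=\mu_n(\mathbf z>t)$. Only pairs with an endpoint in $\{\mathbf z>t\}$ contribute to $\mathcal D_1(\mathbf v)$, and these have measure at most $C\delta^dm(t)$. By (11) and the Cauchy–Schwarz inequality,
$$\mathcal E(\mathbf v)\le\langle(1+\mathbf L_n)\mathbf z,\mathbf v\rangle_n\le C\delta^2\big(m(t)\,\mathcal E(\mathbf v)\big)^{1/2}.$$
Thus $\mathcal E(\mathbf v)\le C\delta^4m(t)$.

In (9), use $\|\mathbf v\|_1^2\le m(t)\|\mathbf v\|_n^2$ and take $r$ to be a large multiple of $m(t)^{1/d'}$. This gives $\|\mathbf v\|_n^2\le Cm(t)^{2/d'}\mathcal E(\mathbf v)$. Consequently $h(t)=\|(\mathbf z-t)_+\|_1$ satisfies
$$h(t)\le C_1\delta^2m(t)^{1+1/d'},\qquad h'(t)=-m(t)\ \text{ for almost every }t .$$
The function $(h/(C_1\delta^2))^{1/(d'+1)}$ is at most $1$ at $t=0$. While it is positive, it decreases at rate at least $1/((d'+1)C_1\delta^2)$. Hence $\mathbf z\le(d'+1)C_1\delta^2$. The same argument applies to $-\mathbf z$.

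**Step 4: conclusion.** Let $\mathbf z_i=(1+\mathbf L_n)^{-1}(\mathbf L_n-\lambda_i)\phi_i$. By Step 3 and (2), $\|\mathbf z_i\|_\infty\le C\Lambda^p\beta$. Put $E=1_I(\mathbf L_n)$ and $\mathbf v=(1-E)(\phi_i-\mathbf z_i)$. Since $\phi_i-\mathbf z_i=(1+\lambda_i)(1+\mathbf L_n)^{-1}\phi_i$, we have
$$(\mathbf L_n-\lambda_i)\mathbf v=(1+\lambda_i)(1-E)\mathbf z_i .$$
It follows that $\|\mathbf v\|_n\le C\Lambda^p\beta/\gamma$ and $\|\mathbf L_n\mathbf v\|_\infty\le\Lambda\|\mathbf v\|_\infty+C\Lambda^p\beta$. Inequality (10) with $t=1/(2\Lambda)$ gives $\|\mathbf v\|_\infty\le C\Lambda^p\beta/\gamma$. As $(1-E)\phi_i=\mathbf v+(1-E)\mathbf z_i$, part (i) follows.

For (ii), fix $\gamma\le1$ smaller than half of every gap between distinct values among $\lambda_1,\dots,\lambda_{\kappa+1}$. Put
$$I_1=\{0\},\qquad I_i=[\lambda_i-\gamma,\lambda_i+\gamma]\quad(2\le i\le\kappa). \tag{13}$$
By Theorem 2(i), the graph eigenvalues in $I_i$ are exactly the $\lambda_j^n$ with $\lambda_j=\lambda_i$. By Hoeffding's inequality,
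$$\Big|\int\phi_i\phi_j\,d(\mu_n-\mu)\Big|\le C\sqrt{\log n/n}\le C\beta\qquad(i,j\le\kappa). \tag{14}$$
Both statements hold with probability $1-\mathcal O(n^{-9})$.

Consider the map $\phi\mapsto1_{I_i}(\mathbf L_n)\phi$ from the $\lambda_i$-eigenspace of $\mathcal L$ to the range of $1_{I_i}(\mathbf L_n)$. By (i) and (14), its Gram matrix is within $C\beta$ of the identity. The two spaces have equal dimension, so the map is bijective. The preimage $\psi_i$ of $\phi_i^n$ has the stated properties. Finally, by Step 3,
$$\frac{|\lambda_i^n-\lambda_i|}{1+\lambda_i^n}=\big|\big\langle(1+\mathbf L_n)^{-1}(\mathbf L_n-\lambda_i)\psi_i,\phi_i^n\big\rangle_n\big|\le C\beta .\qquad∎$$

## Appendix C: The Proofs of Theorem 3 and Corollary 1

We work on the events of Appendix B. Let $V$ and $V_n$ be the spans of the first $\kappa$ eigenfunctions and eigenvectors, with orthogonal projections $\Pi$ and $\Pi_n$. The cells are the sets (13) and the complement of their union. The truncated filters vanish at every eigenvalue in this last cell. So the mismatch hypothesis of Theorem 1 holds with $\xi=\Xi_n(\mathcal W,L)$.

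The bound in Theorem 3(i) increases with $L$, so we may assume that the network has exactly $L$ layers. Put $M_F=\max_k\|f_k\|$.

**Step 1: the inputs.** For continuous $f$,
$$\|\Pi_nf-\Pi f\|_n\le C\beta\big(\|f\|+\|f\|_n\big)+C\max_{i\le\kappa}\Big|\int f\phi_i\,d(\mu_n-\mu)\Big|. \tag{15}$$
Indeed, $\|(1-\Pi_n)\Pi f\|_n\le C\beta\|f\|$ by Lemma 2(i). For $u=f-\Pi f$ and $i\le\kappa$, Lemma 2(ii) gives
$$|\langle u,\phi_i^n\rangle_n|\le C\beta\|u\|_n+\Big|\int u\psi_i\,d(\mu_n-\mu)\Big| .$$
Together with (14), this proves (15).

The variance of $f_k\phi_i$ is at most $C\|f_k\|^2$. For $n$ large depending on $F$, Bernstein's inequality and (15) therefore give
$$\|\Pi_nf_k-\Pi f_k\|_n\le C\beta M_F \tag{16}$$
with probability $1-\mathcal O(n^{-9})$. Since the filters are bandlimited, we may start the two networks from $\Pi_nf_k$ and $\Pi f_k$.

**Step 2: the coupling.** Let $m_\eta=\int_{\mathbb R^d}\eta(|z|)\,dz$, and let $S:L^2(\mu)\to L^2(\mu_n)$ have the nonnegative kernel
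$$s(x,y)=\frac{\eta(|x-y|/\delta)}{m_\eta\,\delta^d\sqrt{\rho(x)\rho(y)}} .$$
Expand $\phi_i\sqrt\rho$ in normal coordinates. The linear term integrates to zero, so $\int s(x,y)\phi_i(y)\,d\mu(y)=\phi_i(x)+\mathcal O(\delta^2)$ for all $x\in\mathcal M$.

Next apply (7) to $s(\cdot,y)\phi_i$, for $y$ in a net of spacing $\delta^{d+3}$. The kernel $s$ is symmetric and has Lipschitz constant $\mathcal O(\delta^{-d-1})$. Hence, with probability $1-\mathcal O(n^{-9})$,
$$\|S\phi_i-\phi_i\|_\infty+\|S^*P_n\phi_i-\phi_i\|_\infty\le C\delta^2\qquad(i\le\kappa). \tag{17}$$

Let $S'=\sum_I1_I(\mathbf L_n)\,S\,1_I(\mathcal L)$, summed over the cells, and let $s'$ be its kernel. Then
$$(s-s')(x,y)=\sum_{i\le\kappa}\big[(1-1_{I_i}(\mathbf L_n))S\phi_i\big](x)\,\phi_i(y)+\sum_{i\le\kappa}\phi_i^n(x)\,\big[(1-\Pi)S^*\phi_i^n\big](y).$$
The first sum is uniformly $\mathcal O(\beta)$ by (17) and Lemma 2(i). For the second, $s\ge0$ and $S^*1\le C$, so (17) and Lemma 2(ii) give $S^*\phi_i^n=\psi_i+\mathcal O(\beta)$ uniformly. The operator $1-\Pi$ annihilates $\psi_i$ and is bounded on $L^\infty$. Hence $|s-s'|\le C_2\beta$ for some constant $C_2$.

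Because $\{0\}$ is a cell, both marginals of $s'$ equal the constant $m_s=\iint s\,d\mu_n\,d\mu=1+\mathcal O(\delta^2)$. Therefore
$$\pi=\frac{s'+C_2\beta}{m_s+C_2\beta}$$
is a spectral coupling, and it does not depend on the network. It satisfies $\pi\le2s+C\beta$, so
$$\iint\pi(x,y)|x-y|^2\,d\mu_n\,d\mu\le C(\delta^2+\beta)\le C\beta .$$
For every Lipschitz function $f$ we conclude that
$$N(P_nf,f)\le C(\sqrt\beta+\xi)\operatorname{Lip}(f). \tag{18}$$

**Step 3: the bound with $\sqrt\beta$.** By (3), (16) and (18), the inputs satisfy $N(\Pi_nf_k,\Pi f_k)\le C(\sqrt\beta+\xi)M_F$. Theorem 1 then bounds $N$ at the output by $C\mathcal A(\sqrt\beta+\xi)M_F$.

Each continuum output is $\sigma\circ u$ with $u\in V$ and $\|u\|_\circ\le\mathcal AM_F$. Its Lipschitz constant is thus at most $C\mathcal AM_F$. Using (3) and (18) again gives
$$\|\mathbf x_k^{(L)}-P_nf_k^{(L)}\|_n\le C\mathcal A(\sqrt\beta+\xi)M_F .$$

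**Step 4: the bound with $L\beta$.** Consider the functions $\sigma\circ u$, where $u\in V$ has mean zero and norm one, and $\sigma$ is non-expansive with $\sigma(0)=0$. They are uniformly bounded. Discretizing $u$ and the graph of $\sigma$ gives, for $0<t<1$, a $t$-net in the maximum norm with at most $e^{C/t}$ elements.

Take $t=n^{-1/3}$, which is at most $\beta$ since $d\ge2$. Hoeffding's inequality and a union bound show that the last term of (15) is $\mathcal O(\beta)$ on this whole class, with probability $1-\mathcal O(n^{-9})$. After rescaling and adding constants, we get
$$\|\Pi_n(\sigma\circ u)-\Pi(\sigma\circ u)\|_n\le C\beta\|u\|_\circ \tag{19}$$
for all $u\in V$ and all non-expansive $\sigma$.

On each eigenspace in $V$, take the isometric factor in the polar decomposition of $\phi\mapsto1_{I_i}(\mathbf L_n)\phi$. This defines an isometry $U:V\to V_n$ that intertwines the cell projections. By Step 4 of Appendix B, $U1=1$ and $\|Uu-u\|_n\le C\beta\|u\|_\circ$. For $u\in V$ put
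$$N'(\mathbf x,u)^2=(1-\tau)\|\mathbf x-Uu\|_n^2+\tau\iint|\mathbf x(x)-u(y)|^2\,d\mu_n\,d\mu .$$
This is the form (6) with $K=U$, so $N'$ satisfies (3) and (5). Also $N'(P_nu,u)\le C(\beta+\xi)\|u\|_\circ$.

Insert $\Pi_n$ and $\Pi$ after every activation except the last. This does not change the outputs. An activation followed by these projections does not increase the double integral in $N'$, because the projections preserve means and do not increase variances. For the other term, (19) gives
$$\|\Pi_n(\sigma\circ\mathbf x)-U\Pi(\sigma\circ u)\|_n\le\|\mathbf x-u\|_n+C\beta\|u\|_\circ\le\|\mathbf x-Uu\|_n+C\beta\|u\|_\circ .$$
So this step adds at most $C\beta\|u\|_\circ$ to $N'$.

By (16) and induction over the layers, $N'\le C\mathcal A(L\beta+\xi)M_F$ just before the last activation. By (3), the same bound holds for the error at that point, and the last activation cannot increase the error. Together with Step 3, this proves (i).

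**Step 5: the lower bound.** Fix $w\in\mathcal W$ and $i\le\kappa$. Since $\langle\psi_i,\phi_i^n\rangle_n=1$ and $\|\psi_i\|\le2$, some $j$ with $\lambda_j=\lambda_i$ has $|\langle\phi_j,\phi_i^n\rangle_n|\ge1/(2\sqrt\kappa)$.

Consider the normalized network that selects the input $\phi_j$ and applies $w$ in each of $\ell$ layers, with identity activations. Pairing its error with $\phi_i^n$ gives
$$\|w(\mathbf L_n)^\ell P_n\phi_j-P_nw(\mathcal L)^\ell\phi_j\|_n\ge\frac{|w(\lambda_i^n)^\ell-w(\lambda_i)^\ell|}{2\sqrt\kappa}. \tag{20}$$
Take the supremum over $\ell\le L$, $i$ and $w$, and apply Lemma 1(i). This proves (ii). ∎

*Proof of Corollary 1.* We have $\lambda_1^n=\lambda_1=0$, and $|\lambda_i^n-\lambda_i|\le C\beta$ for $i\le\kappa$. By Lemma 1(ii), it suffices to bound $|w'|/(1-w^2+1/L)$ near $\lambda_2,\dots,\lambda_\kappa$. This ratio is at most $B$ in case (i), and at most $BL$ in case (iii).

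In case (ii) we use the classical Landau–Glaeser argument. Let $\lambda\ge\lambda_2/2$, let $h=1\pm w\ge0$, and let $M=B\max\{1,2/\lambda_2\}$. The point $\lambda-h'(\lambda)/M$ is nonnegative, and Taylor's theorem there gives $0\le h(\lambda)-h'(\lambda)^2/(2M)$. Hence $|w'|^2\le2M(1-|w|)\le2M(1-w^2)$. The ratio is therefore at most $\sqrt{ML/2}$. ∎

## Appendix D: The Proof of Theorem 4

We use a coupling that vanishes at high frequencies. Theorem 1 then places no condition on the filters there, beyond $|w|\le1$.

**Step 1: the coupling.** Let $\sqrt\delta\le t\le1$, $\Lambda=t^{-2}$ and $0<\gamma\le\min\{1,\lambda_2/2\}$. Let $\kappa$ be the number of eigenvalues $\lambda_i\le\Lambda$. In Steps 1 to 3, constants do not depend on $t$, $\gamma$ or $\kappa$.

The cells are $\{0\}$, the connected components of $\bigcup_{2\le i\le\kappa}[\lambda_i-\gamma,\lambda_i+\gamma]$, and the remainder of $[0,\infty)$. Let $I_i$ be the cell containing $\lambda_i$. On $\Omega_n$ define
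$$s'(x,y)=\sum_{i\le\kappa}e^{-t\lambda_i}\big[1_{I_i}(\mathbf L_n)\phi_i\big](x)\,\phi_i(y).$$
The first term is $1$, and the others have mean zero in each variable. So both marginals equal one. The associated operator intertwines the cell projections and vanishes on the remainder cell.

Compare $s'$ with the heat kernel $p_t(x,y)=\sum_ie^{-t\lambda_i}\phi_i(x)\phi_i(y)$, which is nonnegative. By (2), the terms with $\lambda_i>t^{-2}$ contribute at most $Ct^{-p}e^{-1/(2t)}\le Ct$. Lemma 2(i) and $\beta\le\delta$ then give
$$|s'-p_t|\le\vartheta:=C\big(\Lambda^p\delta/\gamma+t\big).$$
Thus $\pi=(s'+\vartheta)/(1+\vartheta)$ is a spectral coupling with $\pi\le p_t+2\vartheta$.

**Step 2: a mean-square bound.** Fix a number $\xi$. Let $\Omega'\subset\Omega_n$ be an event on which the mismatch hypothesis of Theorem 1 holds with this $\xi$. For a deterministic $f\in H^1$,
$$\mathbb E\big[1_{\Omega'}N(P_nf,f)^2\big]\le\iint\big(p_t+2\vartheta+2\xi^2\big)|f(x)-f(y)|^2\,d\mu\,d\mu\le C(t+\vartheta+\xi^2)\|\mathcal L^{1/2}f\|^2 .$$
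Here we used the Poincaré inequality and
$$\iint p_t(x,y)|f(x)-f(y)|^2\,d\mu\,d\mu=2\langle f,(1-e^{-t\mathcal L})f\rangle\le2t\|\mathcal L^{1/2}f\|^2 .$$
Apply this to the inputs and to the output, which satisfies $\|\mathcal L^{1/2}f_k^{(L)}\|\le\mathcal A\max_j\|\mathcal L^{1/2}f_j\|$. Theorem 1 and (3) give
$$\mathbb E\Big[1_{\Omega'}\|\mathbf x_k^{(L)}-P_nf_k^{(L)}\|_n^2\Big]\le C\mathcal A^2\Big(t+\frac{\Lambda^p\delta}{\gamma}+\xi^2\Big)\sum_j\|f_j\|_{H^1}^2. \tag{21}$$

**Step 3: proof of (ii).** We may assume $p\ge d/2$ in (21). Take $\gamma=\delta^{1/2}$ and $t=\delta^{1/(12p)}$, so that $\Lambda^p=\delta^{-1/6}$. Every active cell lies in $[\lambda_2/2,\infty)$ and has length at most $2\kappa\gamma\le C\delta^{1/3}$. By Lemma 1(ii), we may take $\Omega'=\Omega_n$ and $\xi=CB\delta^{1/3}$. Then (21) proves (ii) with $\omega=1/(24p)$.

**Step 4: (b) implies (a).** If $|a|<1$, then $\xi_L(a,b)\le|a-b|/(1-|a|)$. In all cases $\xi_L(a,b)\le L|a-b|$. So (b) implies that $\xi_{L_n}(w(\lambda_i),w(\lambda_i^n))\to0$ in probability, for every $w\in\mathcal W$ and every $i$.

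First let $F$ be in $H^1$. Fix $t$, and fix $\gamma$ as in (13). With probability tending to one, the graph eigenvalues in $I_i$ are exactly the $\lambda_j^n$ with $\lambda_j=\lambda_i$, and the mismatch hypothesis holds with $\xi=\sqrt t$. By (21) and Markov's inequality, for every $r>0$,
$$\limsup_{n\to\infty}\ \mathbb P\big(\|\mathbf x^{\rm out}-P_nf^{\rm out}\|_n>r\big)\le\frac{Ct}{r^2}\sum_j\|f_j\|_{H^1}^2 .$$
Letting $t\to0$ proves (a) for such inputs.

For general $F$, choose smooth $\tilde f_j$ close to $f_j$ in $L^2(\mu)$. Normalized networks are non-expansive. Replacing the inputs therefore changes the graph output by at most $\max_j\|f_j-\tilde f_j\|_n$, and the continuum output by at most $\max_j\|f_j-\tilde f_j\|$ in $L^2(\mu)$. Since $\mathbb E\|u\|_n^2=\|u\|^2$ for deterministic $u$, the resulting change in the error is small in mean square, uniformly in $n$. This proves (a).

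**Step 5: (a) implies (b).** Fix $w$ and $i$. Inequality (20) also holds for untruncated filters, and it involves only finitely many inputs $\phi_j$. Applying (a) with $\ell=1$ gives $w(\lambda_i^n)\to w(\lambda_i)$ in probability.

Suppose that $|w(\lambda_i)|=1$. Applying (a) with $\ell=L_n$ gives $|w(\lambda_i^n)|^{L_n}\to1$ in probability, and hence $L_n(1-|w(\lambda_i^n)|)\to0$. With probability tending to one, $w(\lambda_i^n)$ and $w(\lambda_i)$ have the same sign. In that case $1-|w(\lambda_i^n)|=|w(\lambda_i^n)-w(\lambda_i)|$, which proves (b). ∎
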